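# On descent directions of second-derivative SQP methods for conic and other nonpolyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that in nonlinear programming, short exact-Hessian steps of sequential quadratic programming (SQP) are descent directions for the exact penalty function near any solution with a unique multiplier and second-order sufficiency. We determine when this is true for a constraint $F(x)\in K$ with an arbitrary closed convex set $K\subset\mathbb R^m$. Under the same two assumptions, uniform descent holds if and only if the second-order condition remains valid with its curvature (sigma) term halved. Among semialgebraic convex sets with nonempty interior, only polyhedra have the property for all problems. For every other such set there are regular problems on which bounded matrices, descent directions and backtracking from the unit step allow at best linear convergence, unless the solution is hit exactly. The matrices may be indefinite, and the ratio can be arbitrarily close to one. We also give two local remedies under the original assumptions. For any $K$, explicit stepsizes slightly below one preserve descent and give superlinear convergence, provided the objective gradient at the solution is nonzero and the starting point avoids a thin set. For semidefinite constraints, an explicit change of the subproblem with a large enough parameter restores descent in a whole neighborhood.

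**Keywords:** sequential quadratic programming; conic programming; penalty function; descent direction; sigma term; superlinear convergence

**AMS Subject Classification:** 90C30; 90C22; 90C55; 65K05

## 1. Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to } F(x)\in K, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are smooth, and $K\subset\mathbb R^m$ is closed and convex. Polyhedral $K$ gives nonlinear programming. Second-order cone and semidefinite programs are the main nonpolyhedral examples.

At a current point $x$, an SQP method obtains a direction $p$ from the subproblem

$$\text{minimize } \langle f'(x),p\rangle+\tfrac12H[p]\quad\text{subject to } F(x)+F'(x)p\in K, \tag{2}$$

where $H$ is a symmetric matrix and $H[p]=\langle Hp,p\rangle$. Given the Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$ and a multiplier estimate $\lambda$, Newton's method corresponds to

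$$H=\frac{\partial^2L}{\partial x^2}(x,\lambda). \tag{3}$$

The method is usually globalized by a linesearch on $\varphi_c(x)=f(x)+c\,d(F(x))$, where $d$ is the distance to $K$ in some norm $|\cdot|$. By convexity of $d$, every $p$ feasible in (2) satisfies

$$\varphi_c'(x;p)\le\Delta_c(x,p):=\langle f'(x),p\rangle-c\,d(F(x)). \tag{4}$$

One looks for a stepsize $\alpha$ satisfying the Armijo inequality $\varphi_c(x+\alpha p)\le\varphi_c(x)+\varepsilon\alpha\Delta_c(x,p)$, where $\varepsilon\in(0,1)$. This is justified if, for some fixed $\gamma>0$,

$$\Delta_c(x,p)\le-\gamma\|p\|^2. \tag{5}$$

The classical argument of Han [7] derives (5) from positive definiteness of $H$, which (3) lacks in general. Izmailov and Solodov [8, Theorem 3.2] showed that in nonlinear programming it is not needed. Near a solution with a unique multiplier and second-order sufficiency, all short steps given by (2), (3) satisfy (5). One may therefore try the exact Hessian first, and modify it only if (5) fails.

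For nonpolyhedral sets more depends on this question. Fast local convergence with the exact Hessian is known under second-order conditions that include the curvature of $K$; see [16] and, for parabolically regular sets, [12]. The standard linesearch methods [4, 9] use positive definite matrices. However, Diehl, Jarre and Vogelbusch [5] gave a conic example on which no bounded sequence of positive semidefinite matrices yields superlinear convergence. Indefinite matrices safeguarded by (5) are the natural way around that example. Superlinearly convergent semidefinite methods under strict complementarity are studied in [6, 11], but we know of no result that says when the strategy of [8] works beyond polyhedra.

We give the exact answer when the multiplier is unique. Let $\bar H$ be the Hessian of the Lagrangian at the solution. Let $\Sigma\ge0$ be the curvature term defined in Section 2, which equals $+\infty$ outside the critical cone. The second-order sufficient condition, equivalent to quadratic growth, is

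$$\bar H[\xi]+\Sigma(\xi)>0\quad\forall\,\xi\ne0. \tag{6}$$

Our main result is that, under (6), the descent property holds if and only if

$$\bar H[\xi]+\tfrac12\Sigma(\xi)>0\quad\forall\,\xi\ne0. \tag{7}$$

No regularity of $K$ is assumed. For polyhedra, $\Sigma$ vanishes on the critical cone, so the two conditions coincide and the theorem of [8] follows. A similar factor of two separates growth conditions used for stability in bang-bang control [13].

The gap between (6) and (7) cannot be closed by a better choice of bounded matrices. For affine $F$ we describe a class of regular problems on which descent, unit steps and superlinear convergence are incompatible. This extends the obstruction of [5] from positive semidefinite matrices to all bounded matrices that produce descent.

Section 2 collects facts on the curvature term and on SQP steps. Section 3 proves the criterion (7). Section 4 contains the lower bounds on the convergence rate and the characterization of polyhedra. Section 5 gives two ways to recover descent under (6) without losing the superlinear rate.

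## 2. On the curvature term and local properties of SQP steps

Throughout, $f$ and $F$ are twice differentiable near a feasible point $\bar x$, with second derivatives continuous at $\bar x$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_*$ for the norm dual to $|\cdot|$, and $T_K$, $N_K$ for the tangent and normal cones. Put $\bar y=F(\bar x)$ and $A=F'(\bar x)$. Our standing assumption is

**(U)** There is exactly one $\bar\lambda\in N_K(\bar y)$ such that $f'(\bar x)+A^{\mathrm T}\bar\lambda=0$.

Set $\bar H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)$. The critical cone is

$$C=\{\xi\mid A\xi\in T_K(\bar y),\ \langle f'(\bar x),\xi\rangle\le0\}.$$

A vector $p$ is a stationary point of (2), with multiplier $\lambda^+$, if

$$f'(x)+Hp+F'(x)^{\mathrm T}\lambda^+=0,\qquad\lambda^+\in N_K(F(x)+F'(x)p). \tag{8}$$

Assumption (U) implies $N_K(\bar y)\cap\ker A^{\mathrm T}=\{0\}$, which is Robinson's constraint qualification. We use three standard consequences [3, Theorems 2.87 and 3.9]:

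- Near $\bar x$, the distance from $x$ to the feasible set is $O(d(F(x)))$.
- For $(v,B)$ near $(0,A)$, the inclusion $\bar y+v+Bz\in K$ has a solution $z=O(\|v\|)$.
- The qualification persists under small perturbations, so nearby local minimizers of perturbed problems have multipliers.

We also need the following observation.

**(M)** If $y^k\to\bar y$, $B_k\to A$, $\lambda^k\in N_K(y^k)$ and $B_k^{\mathrm T}\lambda^k\to A^{\mathrm T}\bar\lambda$, then $\lambda^k\to\bar\lambda$.

Indeed, normalizing an unbounded subsequence would contradict the qualification, and every accumulation point is a multiplier.

Fix any $c_0>|\bar\lambda|_*$ and define

$$\psi(y)=c_0\,d(y)-\langle\bar\lambda,y-\bar y\rangle .$$

This function is Lipschitz continuous, and on $K$ it is affine and nonnegative. If $\hat y\in K$ is nearest to $y$, then

$$\psi(y)\ge\psi(\hat y)+(c_0-|\bar\lambda|_*)\,d(y). \tag{9}$$

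The curvature term is

$$\Sigma(\xi)=\liminf_{\substack{t\to0+,\ \xi'\to\xi\\ \bar y+tA\xi'\in K}}\frac{2\langle f'(\bar x),\xi'\rangle}{t}
=\liminf_{\substack{t\to0+,\ \xi'\to\xi\\ \bar y+tA\xi'\in K}}\frac{2\psi(\bar y+tA\xi')}{t^2}, \tag{10}$$

with the value $+\infty$ if there are no such sequences. This is a second subderivative [15, Chapter 13] of the indicator function of the linearized feasible set. It is nonnegative, lower semicontinuous, positively homogeneous of degree two, and infinite outside $C$. We identify it with the usual sigma term below.

The first lemma shows that a small perturbation of the constraint can be absorbed at negligible cost.

**Lemma 2.1.** *Assume (U). For $(v,B)$ near $(0,A)$ there exists $z$ such that $y=\bar y+v+Bz\in K$ and*

$$\psi(y)+\|z\|^2=o(\|v\|)\quad\text{as }(v,B)\to(0,A).$$

*Proof.* Let $z$ minimize $-\langle\bar\lambda,v+Bz\rangle+\frac12\|z\|^2$ subject to $y=\bar y+v+Bz\in K$. This strongly convex problem is feasible, and its value is $O(\|v\|)$. The first term equals $\psi(y)\ge0$, so $z\to0$. Hence there is $\lambda\in N_K(y)$ with $z+B^{\mathrm T}(\lambda-\bar\lambda)=0$, and $\lambda\to\bar\lambda$ by (M). Since $\langle\lambda,y-\bar y\rangle\ge0$,

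$$\psi(y)\le\langle\lambda-\bar\lambda,v+Bz\rangle=\langle\lambda-\bar\lambda,v\rangle-\|z\|^2.\qquad\square$$

**Lemma 2.2.** *Assume (U).*

*(a) If $t_k\to0+$, $\xi^k\to\xi$ and $y^k=\bar y+t_kA\xi^k+O(t_k^2)$, then $\liminf 2\psi(y^k)/t_k^2\ge\Sigma(\xi)$.*

*(b) If $\Sigma(\xi)<\infty$, there are $t_k\to0+$ and feasible points $x^k=\bar x+t_k\xi+o(t_k)$ such that $2\psi(F(x^k))/t_k^2\to\Sigma(\xi)$.*

*Proof.* (a) We may assume that the quotients converge to a finite number $b$. Then $d(y^k)=O(t_k^2)$ by (9). Replacing $y^k$ by a nearest point of $K$ does not increase $\psi$. So we may also assume that $y^k=\bar y+t_kA\xi^k+w^k\in K$ with $w^k=O(t_k^2)$, the upper limit of the quotients being at most $b$.

Fix $s\in(0,1)$. Lemma 2.1 with $B=A$ and $v=-(1-s)w^k/s$ gives $z^k=o(t_k)$ and $\tilde y^k\in K$ with $\psi(\tilde y^k)=o(t_k^2)$. The point

$$(1-s)y^k+s\tilde y^k=\bar y+A\big((1-s)t_k\xi^k+sz^k\big)$$

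lies in $K$. Using it in (10) with $t=(1-s)t_k$ gives $\Sigma(\xi)\le b/(1-s)$. Now let $s\to0$.

(b) Let $y^k=\bar y+\tau_kA\xi^k\in K$ attain the lower limit in (10). Fix $s\in(0,1)$ and put $t_k=(1-s)\tau_k$. Take $z^k$ and $\tilde y^k$ from Lemma 2.1 with $B=A$ and $v=t_k^2F''(\bar x)[\xi,\xi]/(2s)$. Then $z^k=o(t_k)$ and

$$F(\bar x+t_k\xi^k+sz^k)=(1-s)y^k+s\tilde y^k+o(t_k^2).$$

Thus there are feasible points $x^k=\bar x+t_k\xi^k+sz^k+o(t_k^2)$. For these, $2\psi(F(x^k))/t_k^2\to\Sigma(\xi)/(1-s)$. A diagonal sequence with $s\to0$ completes the proof. $\square$

For feasible $x$, expanding $L(\cdot,\bar\lambda)$ gives

$$f(x)-f(\bar x)=\tfrac12\bar H[x-\bar x]+\psi(F(x))+o(\|x-\bar x\|^2).$$

Lemma 2.2 therefore yields

$$\bar H[\xi]+\Sigma(\xi)=\liminf_{\substack{t\to0+,\ \xi'\to\xi\\ F(\bar x+t\xi')\in K}}\frac{2\big(f(\bar x+t\xi')-f(\bar x)\big)}{t^2}. \tag{11}$$

So (6) is equivalent to quadratic growth of $f$ on the feasible set. Moreover, the sum in (11) does not depend on how that set is described.

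Recall that $K$ is *$C^2$-cone reducible* at $\bar y$ if near $\bar y$ it coincides with $\{y\mid\Xi(y)\in Q\}$. Here $Q$ is a pointed closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\bar y)=0$, and $\Xi'(\bar y)$ is onto [3, Definition 3.135]. Polyhedra (with affine $\Xi$), second-order cones, semidefinite cones and their products have this property. Then $\bar\lambda=\Xi'(\bar y)^{\mathrm T}\bar\mu$ for some $\bar\mu$ in the polar cone $Q^\circ$, and for $y\in K$,

$$\psi(y)=-\langle\bar\mu,\Xi(y)\rangle+\tfrac12\langle\bar\mu,\Xi''(\bar y)[y-\bar y,y-\bar y]\rangle+o(\|y-\bar y\|^2). \tag{12}$$

It follows that

$$\Sigma(\xi)=\langle\bar\mu,\Xi''(\bar y)[A\xi,A\xi]\rangle\quad\forall\,\xi\in C. \tag{13}$$

The inequality "$\ge$" holds because the first term in (12) is nonnegative. For the converse, the vector $\zeta=\Xi'(\bar y)A\xi$ lies in $Q$ and is orthogonal to $\bar\mu$. Lyusternik's theorem gives $y=\bar y+tA\xi+O(t^2)$ with $\Xi(y)=t\zeta$, and Lemma 2.2(a) applies. Up to the sign convention, (13) is the classical sigma term [3, Section 3.4.4].

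We shall use (6) and (7) in a uniform form. Let $\theta=1$ if (6) is assumed, and $\theta=1/2$ if (7) is assumed. Then there is $\gamma_0>0$ such that for every $M>0$ one can find $\delta_M>0$ with

$$\frac1{2\theta}\bar H[u]+\psi(y)\ge\gamma_0\|u\|^2\quad\text{whenever }\|u\|\le\delta_M,\ \ \|y-\bar y-Au\|\le M\|u\|^2. \tag{14}$$

To see this, take $2\theta\gamma_0$ below the infimum of $\bar H[\xi]+\theta\Sigma(\xi)$ over the unit sphere, which is positive by lower semicontinuity. A sequence $u^k\to0$ violating (14) would contradict Lemma 2.2(a) with $t_k=\|u^k\|$.

Call $p$ a *$\delta$-minimizer* if it solves (2) with the added constraint $\|p\|\le\delta$. The next statement is auxiliary and of a familiar type; compare [2, 12]. We prove it because we need it for arbitrary $K$, together with the middle estimate in (15).

**Proposition 2.3.** *Assume (U) and (6). For every small enough $\delta>0$ and all $(x,H)$ close enough to $(\bar x,\bar H)$, $\delta$-minimizers exist and are stationary points of (2). They and their multipliers satisfy*

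$$x+p-\bar x=o(\|x-\bar x\|),\qquad\psi(F(x)+F'(x)p)=o(\|x-\bar x\|^2),\qquad\lambda^+\to\bar\lambda, \tag{15}$$

*uniformly as $(x,H)\to(\bar x,\bar H)$. Under (7), these estimates hold for all stationary points with $\|p\|\le\delta$.*

*Proof.* Here and below we write $e=x-\bar x$ and $u=e+p$. Set

$$v=F(x)-F'(x)e-\bar y=O(\|e\|^2),\qquad r=\frac{\partial L}{\partial x}(x,\bar\lambda)-He=o(\|e\|).$$

The constraint of (2) is $Y(u):=\bar y+v+F'(x)u\in K$. Up to a constant, the objective is

$$\chi(u)=\langle r,u\rangle+\tfrac12H[u]-\langle\bar\lambda,Y(u)-\bar y\rangle .$$

Lemma 2.1 gives $z=o(\|e\|)$ with $Y(z)\in K$ and $\psi(Y(z))=o(\|e\|^2)$. In particular, $\delta$-minimizers exist.

A $\delta$-minimizer satisfies $\chi(u)\le\chi(z)$. A stationary point satisfies $\langle\chi'(u),z-u\rangle\ge0$, that is,

$$\langle r+Hu,z-u\rangle+\psi(Y(z))-\psi(Y(u))\ge0.$$

With $\theta=1$ in the first case and $\theta=1/2$ in the second, we obtain

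$$\frac1{2\theta}\bar H[u]+\psi(Y(u))\le o(1)\,(\|e\|^2+\|u\|^2), \tag{16}$$

where $o(1)$ depends only on $(x,H)$.

For some $\beta>0$ we have $\|Y(u)-\bar y-Au\|\le\beta(\|e\|^2+\|e\|\|u\|)$. Let $\delta\le\delta_{2\beta}/2$ and $\|e\|<\delta/2$. If $\|u\|>\|e\|$, then (14) with $M=2\beta$ contradicts (16) for $(x,H)$ near $(\bar x,\bar H)$. Hence $\|u\|\le\|e\|$.

Now fix $\sigma\in(0,1)$. If $\|u\|>\sigma\|e\|$ and $e$ is small, then (14) applies with $M=2\beta/\sigma^2$ and again contradicts (16). Thus $u=o(\|e\|)$, and (16) gives the second estimate in (15). Since $\|p\|\le2\|e\|<\delta$, a $\delta$-minimizer is a local minimizer of (2), and hence stationary. Finally, (8) and (M) give $\lambda^+\to\bar\lambda$. $\square$

*Remark 1.* Let $H$ be given by (3), and fix $\sigma\in(0,1)$. There are balls $U$ and $V$ centered at $\bar x$ and $\bar\lambda$ such that for $(x,\lambda)\in U\times V$, every $\delta$-minimizer satisfies

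$$\|u\|\le\sigma\|e\|,\qquad\psi(Y(u))\le\|e\|^2,\qquad\lambda^+\in V.$$

First choose both balls to get the two inequalities. Then shrink $U$, using $\|p\|\le2\|e\|$ and (M), to get the inclusion.

## 3. On descent directions

We say that the *descent property* holds at $\bar x$ if for every $c_0>|\bar\lambda|_*$ there exist $\delta,\gamma>0$ as follows. For all $(x,\lambda)$ near $(\bar x,\bar\lambda)$, every stationary point $p$ of (2), (3) with $\|p\|\le\delta$ satisfies (5) for all $c\ge c_0$.

**Theorem 3.1.** *Let $K$ be any closed convex set, and assume (U) and (6). The descent property holds at $\bar x$ if and only if (7) holds. More precisely:*

*(a) Under (7), for every $c_0>|\bar\lambda|_*$ there exist $\delta,\gamma>0$ such that for all $(x,H)$ near $(\bar x,\bar H)$, problem (2) has stationary points with $\|p\|\le\delta$, and each of them satisfies (5) for all $c\ge c_0$.*

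*(b) Suppose that $\bar H[\xi]+\frac12\Sigma(\xi)=-\nu\le0$ for a unit vector $\xi$. Then there are feasible points $x^k\to\bar x$, $x^k\ne\bar x$, with the following property. If*

$$F(x^k)+F'(x^k)p^k\in K,\qquad x^k+p^k-\bar x=o(\|x^k-\bar x\|),$$

*then for all $c\ge0$,*

$$\varphi_c'(x^k;p^k)=\Delta_c(x^k,p^k)=\langle f'(x^k),p^k\rangle\ge(\nu+o(1))\|p^k\|^2 .$$

*Proof.* Let $Y=F(x)+F'(x)p\in K$. Writing $f'(x)=\frac{\partial L}{\partial x}(x,\bar\lambda)-F'(x)^{\mathrm T}\bar\lambda$, we obtain the identity

$$\Delta_{c_0}(x,p)=\Big\langle\frac{\partial L}{\partial x}(x,\bar\lambda),p\Big\rangle+\psi(Y)-\psi(F(x)). \tag{17}$$

If $p=-e+o(\|e\|)$, it becomes

$$\Delta_{c_0}(x,p)=-\bar H[e]-\psi(F(x))+\psi(Y)+o(\|e\|^2). \tag{18}$$

(a) By Proposition 2.3, the stationary points in question exist and satisfy (18) with $\psi(Y)=o(\|e\|^2)$. Apply (14) with $\theta=1/2$ to the pair $(e,F(x))$. This gives $\bar H[e]+\psi(F(x))\ge\gamma_0\|e\|^2$. Thus (5) holds with $c=c_0$ and $\gamma=\gamma_0/2$. It then holds for larger $c$, since $\Delta_c$ is nonincreasing in $c$.

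(b) Take $x^k$ from Lemma 2.2(b). Since $x^k$ is feasible and $K$ is convex, $d(F(x^k+tp^k))=o(t)$ as $t\to0+$. This gives the two equalities. Furthermore,

$$\bar H[x^k-\bar x]+\psi(F(x^k))=(-\nu+o(1))\|x^k-\bar x\|^2 .$$

The inequality now follows from (18) and $\psi(Y)\ge0$.

Part (a) proves that (7) is sufficient. If (7) fails, apply (b) to $\delta$-minimizers computed at $(x^k,\bar\lambda)$. By Proposition 2.3 they are stationary points tending to zero, and by (b) they eventually violate (5) for every $\gamma>0$. $\square$

Since $\lambda^+\to\bar\lambda$, part (a) covers the usual rule $c\ge|\lambda^+|_*+\bar c$ with fixed $\bar c>0$. In part (b), the origin of $p^k$ is irrelevant. If $\nu>0$, all superlinear steps from $x^k$ that respect the linearized constraint are eventually directions of ascent.

The factor $1/2$ has a geometric meaning. The Newton step between two boundary points is a chord. It leaves the curved boundary at once, and its initial slope benefits from only half of the curvature.

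*Example 3.2.* Consider the largest eigenvalue problem

$$\text{minimize }-\tfrac12\big(x_1^2+a_2x_2^2+\dots+a_nx_n^2\big)\quad\text{subject to }x\in K,$$

where $K$ is the unit ball and $1>a_2\ge\dots\ge a_n\ge0$. The example of [5] is of a similar kind. At $\bar x=(1,0,\dots,0)$, assumption (U) holds, $C=\{\xi\mid\xi_1=0\}$, and $\Sigma(\xi)=\|\xi\|^2$ on $C$. Thus (6) always holds, while (7) holds exactly when $a_2<1/2$.

This can be checked directly. From $x=(\cos s,\sin s,0,\dots,0)$ the Newton step is $p=\bar x-x$, and

$$\langle f'(x),p\rangle=(1-\cos s)\big(a_2(1+\cos s)-\cos s\big).$$

For small $s\ne0$, this is positive when $a_2\ge1/2$.

*Remark 2.* The localization condition $\|p\|\le\delta$, discussed in [8, Remark 1], is itself enforced by the test (5). For bounded $c$ and any $p$ feasible in (2), identity (17) gives $\Delta_c(x,p)\ge-O(\|e\|)(1+\|p\|)$. Hence (5) implies $\|p\|=O(\|e\|^{1/2})$. In the setting of Theorem 3.1(a) with bounded $c$, a stationary point therefore passes the test if and only if it is localized.

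## 4. On the loss of superlinear convergence

Theorem 3.1(b) exhibits bad points, but one might hope that the iterates avoid them. We now show that for affine $F$, unit steps can keep the iterates among such points.

In this section we assume (U), (6), and

**(R)** $F$ is affine, $K$ is $C^2$-cone reducible at $\bar y$, and strict complementarity holds, that is, $\bar\lambda\in\operatorname{ri}N_K(\bar y)$.

Put $\Theta=\Xi\circ F$, and let $\mathcal M$ be the set of zeros of $\Theta$ near $\bar x$. Points of $\mathcal M$ are feasible. Since $Q$ is pointed, (R) gives $\bar\mu\in\operatorname{int}Q^\circ$, and so $C=\ker\Theta'(\bar x)$. By (13), $\Sigma(\xi)=\langle\bar\mu,\Theta''(\bar x)[\xi,\xi]\rangle$ is a quadratic form on this subspace. Let $W$ be the positive definite operator on $C$ that represents $\bar H[\cdot]+\Sigma$.

We call $x\to x^+$ a *full step* if $p=x^+-x$ is a stationary point of (2). We call it *nonascending* if either $x$ is infeasible or $\langle f'(x),p\rangle\le0$. If $x$ is feasible, so is the whole segment $[x,x^+]$. Thus descent for any merit function that agrees with $f$ on the feasible set implies this property.

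**Lemma 4.1.** *Assume (U), (6) and (R). Fix $\Gamma>0$, and consider full steps with $\|H\|\le\Gamma$.*

*(a) If $x$ and $x^+$ are close enough to $\bar x$, then $x^+\in\mathcal M$.*

*(b) Along a sequence of such steps with $x\in\mathcal M$, let $t\to0+$, $e/t\to\xi$ and $u/t\to\eta$. Then $\xi,\eta\in C$ and*

$$\frac{\langle f'(x),p\rangle}{t^2}\to\langle\bar H\xi,\eta-\xi\rangle+\tfrac12\Sigma(\eta)-\tfrac12\Sigma(\xi). \tag{19}$$

*(c) If in addition $H\to\bar H+\tau I$ with $\tau\ge0$, then $\eta=\tau(W+\tau I)^{-1}\xi$.*

*Proof.* (a) By (8) and (M), the multiplier $\lambda^+\in N_K(F(x^+))$ tends to $\bar\lambda$ as $x,x^+\to\bar x$. We can write $\lambda^+=\Xi'(F(x^+))^{\mathrm T}\mu^+$ with $\mu^+\in N_Q(\Theta(x^+))$, and then $\mu^+\to\bar\mu$. Eventually $\mu^+\in\operatorname{int}Q^\circ$. Since $\mu^+$ is orthogonal to $\Theta(x^+)\in Q$, we get $\Theta(x^+)=0$.

(b) The equalities $\Theta(x)=\Theta(x^+)=0$ give $\xi,\eta\in C$. By (12) and (13),

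$$\psi(F(x))/t^2\to\tfrac12\Sigma(\xi),\qquad\psi(F(x^+))/t^2\to\tfrac12\Sigma(\eta).$$

Substitution in (17) gives (19).

(c) Let $\zeta\in C$, so that $\langle f'(\bar x),\zeta\rangle=0$ and $\Theta'(\bar x)\zeta=0$. By (8),

$$\langle f'(x)-f'(\bar x)+Hp,\zeta\rangle+\langle\mu^+,(\Theta'(x^+)-\Theta'(\bar x))\zeta\rangle=0.$$

Divide by $t$ and pass to the limit, using $\bar H=f''(\bar x)$. The result is $\langle W\eta+\tau(\eta-\xi),\zeta\rangle=0$. $\square$

We first allow arbitrary bounded matrices.

**Theorem 4.2.** *Assume (U), (6) and (R). Suppose that for some $a\in(1/2,1)$,*

$$\bar H[\xi]\le-a\,\Sigma(\xi)\quad\forall\,\xi\in C.$$

*Let $\|\cdot\|_\Sigma$ be an inner-product norm on $\mathbb R^n$ whose square equals $\Sigma$ on $C$. Then for all $\Gamma>0$ and $q\in(0,2a-1)$ there is a neighborhood $U$ of $\bar x$ such that every sequence $\{x^k\}\subset U$ of nonascending full steps with $\|H_k\|\le\Gamma$ satisfies*

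$$\|x^{k+1}-\bar x\|_\Sigma\ge q\,\|x^k-\bar x\|_\Sigma\quad\forall\,k\ge1 .$$

*Proof.* On $C$ we have $(1-a)\Sigma\ge\bar H[\cdot]+\Sigma$. So $\Sigma$ is positive definite there, and the norm exists. By Lemma 4.1(a), $x^k\in\mathcal M$ for $k\ge1$ if $U$ is small.

Suppose the assertion fails. Then there is a sequence of nonascending full steps with $x\in\mathcal M$, $e\to0$ and $\|u\|_\Sigma<q\|e\|_\Sigma$. Put $t=\|e\|_\Sigma$ and pass to limits $\xi,\eta$ as in Lemma 4.1(b). Then $\|\xi\|_\Sigma=1$ and $\|\eta\|_\Sigma\le q$.

Define the operator $T$ on $C$ by $\langle T\zeta,\zeta'\rangle_\Sigma=-\langle\bar H\zeta,\zeta'\rangle$. It is self-adjoint in this inner product, with spectrum in $[a,1)$. The limit in (19) equals

$$\tfrac12\|\eta-T\xi\|_\Sigma^2-\tfrac12\|\xi-T\xi\|_\Sigma^2,$$

and it is nonpositive. Therefore

$$\|\eta\|_\Sigma\ge\|T\xi\|_\Sigma-\|\xi-T\xi\|_\Sigma\ge a-(1-a)>q,$$

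a contradiction. $\square$

When the Hessian is modified by adding multiples of the identity, it suffices that (7) be strictly violated in the directions of weakest growth.

**Theorem 4.3.** *Assume (U), (6), (R) and $C\ne\{0\}$. Let $E$ be the eigenspace of the smallest eigenvalue of $W$, and suppose that $\bar H[\xi]+\frac12\Sigma(\xi)<0$ on $E\setminus\{0\}$. Then for every $\Gamma>0$ there exist $q,\kappa>0$ and a neighborhood $U$ of $\bar x$ with the following property. Let $\{x^k\}\subset U$ be a sequence of nonascending full steps with $H_k=f''(x^k)+\tau_kI$, $\tau_k\in[0,\Gamma]$, and let*

$$x^0\in\mathcal M\setminus\{\bar x\},\qquad\operatorname{dist}(x^0-\bar x,E)\le\kappa\|x^0-\bar x\|.$$

*Then $\tau_k>0$ and $\|x^{k+1}-\bar x\|\ge q\|x^k-\bar x\|$ for all $k$.*

*Proof.* Put $Z=\{\xi\mid\operatorname{dist}(\xi,E)\le\kappa\|\xi\|\}$, with $\kappa\in(0,1)$ so small that $\bar H[\cdot]+\frac12\Sigma<0$ on $(Z\cap C)\setminus\{0\}$. By Lemma 4.1(a) and induction, it is enough to prove the following for small $U$ and $q$: a step from $x\in\mathcal M$ with $0\ne e\in Z$ has a positive shift, $u\in Z$, and $\|u\|\ge q\|e\|$.

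If not, there is a sequence of such steps with $e,u\to0$ along which either all shifts vanish, or always $u\notin Z$, or $\|u\|/\|e\|\to0$. Put $t=\max\{\|e\|,\|u\|\}$. Passing to a subsequence, let the shifts tend to $\tau$, and let $\xi,\eta$ be as in Lemma 4.1. Then $\eta=\tau(W+\tau I)^{-1}\xi$, which forces $\|\xi\|=1$. Also $\xi\in Z\cap C$.

If $\eta=0$, the limit in (19) is positive, which is impossible. Hence $\eta\ne0$ and $\tau>0$, excluding the first and third alternatives. The operator $\tau(W+\tau I)^{-1}$ has a strictly larger eigenvalue on $E$ than on its other eigenspaces. Therefore $\operatorname{dist}(\eta,E)<\kappa\|\eta\|$, which excludes the second. $\square$

*Remark 3.* Theorem 4.3 applies to the direct analogue of [8, Algorithm 5.1] with bounded shifts and $\varepsilon<1/2$. That method shifts the Hessian until (5) holds, and then backtracks from $\alpha=1$.

Indeed, from a feasible point near $\bar x$ the iterates stay feasible and $f$ decreases. The directions are short by Remark 2, so quadratic growth keeps the iterates in $U$. Since $p=0$ is feasible in (2), stationarity gives $\Delta_c\le-H[p]\le-f''(x)[p]$. Together with (5), this yields

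$$f(x+p)-f(x)\le\tfrac12\Delta_c+o(\|p\|^2)\le\varepsilon\Delta_c .$$

So all steps are full. In Example 3.2, the theorem applies whenever $a_2>1/2$.

We can now identify the sets for which the theorem of [8] is valid.

**Theorem 4.4.** *Let $K$ be a closed convex semialgebraic set with nonempty interior.*

*(a) If $K$ is polyhedral, then (U) and (6) imply the descent property for all $f$ and $F$.*

*(b) Otherwise, for every $q\in(0,1)$ there is a problem (1) in two variables, with a concave polynomial $f$, such that (U), (6) and (R) hold at $\bar x=0$ and the descent property fails. Moreover, let $x^k\to\bar x$, $x^k\ne\bar x$, be generated from stationary points of (2) with bounded $H_k$ and $\Delta_{c_k}(x^k,p^k)\le0$, the unit step being taken whenever it satisfies the Armijo inequality. Then*

$$\liminf_{k\to\infty}\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\ge q .$$

*Proof.* Part (a) follows from (13) and Theorem 3.1.

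(b) The boundary of $K$ has a finite stratification into connected analytic manifolds [1, Chapter 9]. The strata of dimension $m-1$ are relatively open in the boundary. Their union is dense in it, because the boundary is a topological hypersurface.

Suppose that the second fundamental form vanishes on all these strata. Then the boundary is covered by finitely many supporting hyperplanes. Let $P\supset K$ be the intersection of the corresponding half-spaces. A segment from an interior point of $K$ to a point of $P\setminus K$ would meet the boundary of $K$ in the interior of $P$, which is impossible. So $K=P$, contrary to the assumption.

Hence, near some boundary point $\bar y$, we have $K=\{y\mid\Xi(y)\le0\}$ with a smooth function $\Xi$ and a unit normal $w=\Xi'(\bar y)$, and there is $v\perp w$ with $\Xi''(\bar y)[v,v]\ne0$. By convexity and scaling, we may take this value to be $1$. Choose $a<1$ with $2a-1>q$, and set

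$$F(x)=\bar y+x_1v-x_2w,\qquad f(x)=x_2-\tfrac a2x_1^2-x_1^4 .$$

The only multiplier at $\bar x=0$ is $w$, and (R) holds. On $C=\{\xi\mid\xi_2=0\}$ we have $\Sigma(\xi)=\xi_1^2$ and $\bar H[\xi]=-a\xi_1^2$. Thus (6) holds and (7) fails.

For any $p$ feasible in (2), concavity gives

$$\varphi_c(x+p)=f(x+p)\le\varphi_c(x)+\Delta_c(x,p).$$

So the sequence consists of nonascending full steps. Theorem 4.2, with the Euclidean norm, applies to its tail. $\square$

*Remark 4.* The effect is also visible in nonlinear programs with many constraints. Fix $a\in(1/2,1)$, and minimize $x_2-\frac a2x_1^2$ over the polygon with vertices $(j/N,\,j^2/(2N^2))$, $|j|\le N$. The lower boundary is the graph of a function $\phi$ with $0\le\phi(s)-s^2/2\le1/(8N^2)$. A nonascending step from $(s,\phi(s))$ to $(s',\phi(s'))$ therefore satisfies

$$(s'-as)^2\le(1-a)^2s^2+\frac1{4N^2},\qquad\text{and so}\qquad|s'|\ge(2a-1)|s|-\frac1{2N}.$$

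From a fixed $s\ne0$, the number of such steps needed to reach the solution grows at least like $\log N$. Yet the exact-Hessian subproblem is the problem itself.

## 5. Restoring the descent property

We return to assumptions (U) and (6) alone. Section 4 shows that something besides the matrices must change. We change first the stepsize, and then the subproblem.

### 5.1. Stopping short of the unit step

If $f'(\bar x)=0$, then $\Sigma$ takes only the values $0$ and $+\infty$, and (6) coincides with (7). So let $f'(\bar x)\ne0$.

Consider the following iteration, with $\delta$ as in Proposition 2.3. Given $(x^k,\lambda^k)$, let $p^k$ be a $\delta$-minimizer of (2), (3), with multiplier $\lambda^{k+1}$. Set

$$x^{k+1}=x^k+\alpha_kp^k,\qquad\alpha_k=1-\frac{\|p^k\|}{|\langle f'(x^k),p^k\rangle|^{1/2}} . \tag{20}$$

This resembles the fraction-to-the-boundary rule of interior-point methods, although the iterates need not be feasible.

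**Theorem 5.1.** *Let $K$ be any closed convex set. Assume (U), (6) and $f'(\bar x)\ne0$. Fix $c>|\bar\lambda|_*$, $\gamma>0$ and $\varepsilon\in(0,1)$. There is $\bar\omega>0$ such that the following holds whenever $(x^0,\lambda^0)$ is close enough to $(\bar x,\bar\lambda)$ and*

$$0<\|x^0-\bar x\|^2\le\bar\omega^2\,|\langle f'(\bar x),x^0-\bar x\rangle| . \tag{21}$$

*Iteration (20) is well defined, with $\alpha_k\in(0,1)$. Every $p^k$ satisfies (5), and satisfies the Armijo inequality for all $\alpha\in(0,1]$. Moreover, $\lambda^k\to\bar\lambda$, and $x^k\to\bar x$ Q-superlinearly.*

*Proof.* Take $c_0=c$, and define

$$\ell(x)=\langle f'(\bar x),x-\bar x\rangle,\qquad\omega(x)=\frac{\|x-\bar x\|}{|\ell(x)|^{1/2}} .$$

Let $\bar\omega<1/36$, and take $U\times V$ from Remark 1 with $\sigma=\bar\omega$. Consider a step from $(x,\lambda)\in U\times V$ with $\ell(x)\ne0$ and $\omega=\omega(x)\le\bar\omega$. The constants in the $O$-terms below do not depend on $\bar\omega$.

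Since $Y(u)-\bar y-Au=O(\|e\|^2)$, we have

$$\ell(x+p)=\psi(Y(u))+O(\|e\|^2)=O(\|e\|^2),\qquad\langle f'(x),p\rangle=-\ell(x)+O(\|e\|^2). \tag{22}$$

Next, $\langle\bar\lambda,y-\bar y\rangle\le|\bar\lambda|_*\,d(y)$ for all $y$. Hence

$$\psi(y)\ge\kappa\,|\langle\bar\lambda,y-\bar y\rangle|,\qquad\kappa=\min\{1,\ c/|\bar\lambda|_*-1\}>0 .$$

Use this at $y=F(x)$, where $\langle\bar\lambda,y-\bar y\rangle=-\ell(x)+O(\|e\|^2)$. Then (17) gives

$$\Delta_c(x,p)\le-\kappa|\ell(x)|+O(\|e\|^2)=-\big(\kappa\omega^{-2}-O(1)\big)\|e\|^2 .$$

We also have $\|e\|/2\le\|p\|\le3\|e\|/2$ and, for $\alpha\in(0,1]$,

$$\varphi_c(x+\alpha p)\le\varphi_c(x)+\alpha\Delta_c(x,p)+O(\alpha^2\|p\|^2).$$

For small $\bar\omega$, these estimates give (5) and the Armijo inequality.

Put $s=\|p\|/|\langle f'(x),p\rangle|^{1/2}$. By (22) and $\|e\|^2=\omega^2|\ell(x)|$, we have $\omega/3\le s\le2\omega$ for small $\bar\omega$. The new point satisfies $x^+-\bar x=se+(1-s)u$. Writing $\sigma'=\|u\|/\|e\|\le\bar\omega$, we obtain

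$$\|x^+-\bar x\|\le(2\omega+\sigma')\|e\|,\qquad|\ell(x^+)|\ge\big(\omega/3-O(\omega^2)\big)|\ell(x)|\ge\frac\omega4|\ell(x)|. \tag{23}$$

Consequently,

$$\omega(x^+)\le2(2\omega+\sigma')\sqrt\omega\le6\bar\omega^{3/2}\le\bar\omega . \tag{24}$$

Thus the hypotheses on the step are reproduced at $(x^+,\lambda^+)$.

By (23), $x^k\to\bar x$. Then $\lambda^k\to\bar\lambda$ by (M), and $\sigma'\to0$ by Proposition 2.3. Let $\omega_*=\limsup\omega(x^k)$. From (24), $\omega_*\le4\omega_*^{3/2}$. Since $\omega_*<1/16$, this forces $\omega_*=0$. The first inequality in (23) now gives the superlinear rate. $\square$

The points violating (21) occupy a fraction $O(t)$ of the volume of the ball of radius $t$ around $\bar x$. Note the contrast with Theorem 4.4(b). On the problems constructed there, a descent method that takes every acceptable unit step is at best linear unless it terminates. Iteration (20) declines an acceptable unit step every time, and is superlinear.

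### 5.2. Semidefinite constraints

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad G(x)\succeq0, \tag{25}$$

where $G(x)$ is a symmetric matrix. Here $F=(h,G)$ and $\lambda=(\mu,-\Lambda)$ with $\Lambda\succeq0$. We take $d(F(x))=\|h(x)\|_1+\operatorname{tr}G(x)_-$, where $G_-\succeq0$ is the negative part of $G$. The underlying norm is the sum of the $l_1$ norm and the nuclear norm.

The curvature term is known [3, Section 5.3]. With $\dagger$ denoting the pseudoinverse,

$$\Sigma(\xi)=2\big\langle\bar\Lambda,\,(G'(\bar x)\xi)\,G(\bar x)^\dagger\,(G'(\bar x)\xi)\big\rangle\quad\forall\,\xi\in C. \tag{26}$$

By (11), another description of the feasible set can only redistribute the sum $\bar H[\cdot]+\Sigma$ between its two terms. Theorem 3.1 suggests moving most of $\Sigma$ into the Hessian. The reduction approach [3, 6] moves all of it, but requires the rank of $G(\bar x)$. We use instead the matrix rescaling of Kočvara and Stingl [10], which goes back to the modified barrier functions of Polyak [14].

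For $\rho>0$, put $R(x)=(I+\rho G(x))^{-1}$. Writing $D=G'(x)p$, consider the subproblem

$$\begin{array}{ll}\text{minimize}&\langle f'(x),p\rangle+\dfrac12\dfrac{\partial^2L}{\partial x^2}(x,\lambda)[p]+\rho\,\langle\Lambda,DR(x)D\rangle\\[2mm]\text{subject to}&h(x)+h'(x)p=0,\qquad G(x)+\rho\,G(x)^2+D\succeq0 .\end{array} \tag{27}$$

It has the same size and the same cone as (2), and its feasible set contains that of (2).

Under (6), compactness gives $a\in[0,1)$ such that $\bar H[\xi]+a\Sigma(\xi)>0$ on $C\setminus\{0\}$. Let $g>0$ be a lower bound for the positive eigenvalues of $G(\bar x)$.

**Theorem 5.2.** *Assume (U) and (6) for problem (25), and let $\rho>0$ satisfy $2(1-a)(1+\rho g)\ge1$. For every $c_0>|\bar\lambda|_*$ there exist $\delta,\gamma>0$ such that for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$, problem (27) has stationary points with $\|p\|\le\delta$, and each of them satisfies*

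$$\max\{\varphi_c'(x;p),\ \Delta_c(x,p)\}\le-\gamma\|p\|^2\quad\forall\,c\ge c_0 .$$

*Moreover, $x+p-\bar x=o(\|x-\bar x\|)$ and $\lambda^+\to\bar\lambda$ as $(x,\lambda)\to(\bar x,\bar\lambda)$.*

*Proof.* Near $\bar x$, the matrix $R(x)$ is positive definite. So replacing $G$ by

$$G_\rho=GR=(I-R)/\rho$$

leaves the feasible set locally unchanged. We mark the objects of this rescaled problem by the index $\rho$. With $D=G'\xi$,

$$G_\rho'\xi=RDR,\qquad G_\rho''[\xi,\xi]=R\,G''[\xi,\xi]\,R-2\rho\,RDRDR .$$

The matrices $G_\rho(\bar x)$ and $G(\bar x)$ have the same kernel, and $\Lambda G(\bar x)=0$ implies $R(\bar x)\Lambda R(\bar x)=\Lambda$. Hence the two problems have the same multipliers, and (U) is preserved. Furthermore,

$$\bar H_\rho[\xi]=\bar H[\xi]+S(\xi),\qquad S(\xi)=2\rho\big\langle\bar\Lambda,(G'(\bar x)\xi)R(\bar x)(G'(\bar x)\xi)\big\rangle .$$

By (11), $\Sigma_\rho=\Sigma-S$. Comparing eigenvalues gives $\rho R(\bar x)\succeq\frac{\rho g}{1+\rho g}G(\bar x)^\dagger$. So (26) implies $S\ge\frac{\rho g}{1+\rho g}\Sigma$ on $C$. For $\xi\in C\setminus\{0\}$ it follows that

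$$\bar H_\rho[\xi]+\tfrac12\Sigma_\rho(\xi)\ge\bar H[\xi]+\Big(1-\frac1{2(1+\rho g)}\Big)\Sigma(\xi)\ge\bar H[\xi]+a\Sigma(\xi)>0 .$$

Outside $C$ we have $\Sigma_\rho=+\infty$. Thus the rescaled problem satisfies (7).

Next,

$$G_\rho+G_\rho'p=R\,(G+\rho G^2+G'p)\,R .$$

So (27) is subproblem (2) for the rescaled problem, with a matrix that tends to $\bar H_\rho$. A matrix multiplier $\hat\Lambda$ of that subproblem corresponds to the multiplier $R\hat\Lambda R$ of (27). Proposition 2.3 now gives existence and the two limit relations.

Fix $c_1\in(|\bar\lambda|_*,c_0)$, and let $\beta=\rho\|G(x)_-\|_2$, which tends to zero as $x\to\bar x$. Theorem 3.1(a), applied to the rescaled problem, gives

$$\langle f'(x),p\rangle+\gamma\|p\|^2\le c_1\,d(F_\rho(x))\le\frac{c_1}{1-\beta}\,d(F(x)). \tag{28}$$

It remains to return to the original penalty function. The constraint in (27) implies

$$G+tG'p\succeq(1-t)G-t\rho G^2\quad\text{for } t>0 .$$

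By monotonicity of eigenvalues, $\operatorname{tr}(G+tG'p)_-\le(1-t+t\beta)\operatorname{tr}G_-$ for small $t$. Also $\|h+th'p\|_1=(1-t)\|h\|_1$. Therefore

$$\max\{\varphi_c'(x;p),\ \Delta_c(x,p)\}\le\langle f'(x),p\rangle-c(1-\beta)\,d(F(x)).$$

For $x$ near $\bar x$ we have $c_0(1-\beta)^2\ge c_1$, and (28) completes the proof. $\square$

Theorem 5.2 recovers the conclusion of [8, Theorem 3.2] for semidefinite programs under the same two assumptions. It needs no strict complementarity, nondegeneracy, strong second-order condition or rank identification. Like that theorem, it concerns descent and does not assert that the unit step is accepted. Both remedies are local, and we have not addressed their incorporation into a complete global algorithm or the adaptive choice of $\rho$.
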